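# Agnostic learning of lattice Hamiltonians at any constant temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of an arbitrary $n$-qubit state $\rho$, we ask which thermal states resemble it. Our models are the Gibbs states of finite-range Hamiltonians on a lattice of fixed dimension, at any fixed positive temperature. The terms need not commute.

In time $n^{\mathrm{poly}(1/\eta)}$ we output $O(1/\eta)$ Hamiltonians such that every model with fidelity at least $\eta$ to $\rho$ has its coefficient vector within Euclidean distance $\mathrm{poly}(1/\eta)$ of one of them. If a model has fidelity $1-e$, with $e$ below a fixed constant, we recover its coefficients to Euclidean distance $O(\sqrt{e+\varepsilon})$ in time $\mathrm{poly}(n/\varepsilon)$. The dependence on $e$ is optimal. Neither distance grows with $n$, and neither result assumes decay of correlations.

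Among models whose susceptibility is bounded in a neighborhood, the second algorithm finds a Gibbs state with infidelity within a constant factor of the best, up to an additive $O(\varepsilon)$. This covers all one-dimensional and all high-temperature models. The main tool is a family of observables that estimate the coefficients and whose noise has bounded covariance even under long-range order.

## 1 Introduction

What can be learned about a Hamiltonian from a state that is only partly thermal? A preparation may fail on most runs, drift between runs, or couple to something the model leaves out. Agnostic tomography allows for all of these. It makes no assumption on the input and asks for the members of a model class that fit it well.

Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell and Tang [BBK+25] solved this problem for pure product states. In time $n^{\mathrm{poly}(1/\eta)}$ they cover all product states of fidelity at least $\eta$ by $O(1/\eta)$ balls whose radius does not depend on $n$. They present this as a step toward richer classes, Gibbs states among them. Arulandu, Diakonikolas, Kane and Li [ADKL25] then treated mixed product states, again with thermal states as a motivation. Neither class allows interactions. We therefore ask:

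> *Given an arbitrary state, can we efficiently find the interacting Hamiltonians whose Gibbs states resemble it?*

**Problem 1 (Agnostic Hamiltonian learning).** Fix a dimension $d$, a range $\ell$, and $\beta>0$. Place a qubit at each of the $n\ge2$ sites of a box in $\mathbb Z^d$. Let $P_1,\dots,P_m$ be known, distinct, non-identity Pauli operators whose supports have diameter at most $\ell$. One may take all such operators. For $\theta\in\Theta=[-\beta,\beta]^m$, put
$$H_\theta=\sum_a\theta_aP_a,\qquad \rho_\theta=e^{-H_\theta}/\operatorname{tr}e^{-H_\theta}.$$
Given copies of an arbitrary state $\rho$, approximate in Euclidean norm the vectors $\theta\in\Theta$ for which $F(\rho,\rho_\theta)=\|\sqrt\rho\sqrt{\rho_\theta}\|_1^2$ is large.

The inverse temperature is absorbed into $\theta$. Throughout, constants and the degrees of polynomials may depend on $d,\ell,\beta$.

The choice of norm matters. A small constant error in each coefficient gives Euclidean error of order $\sqrt n$. Already for independent spins, such an error can make the learned state almost orthogonal to the true one. We want the total error, over all $m$ coefficients, to stay bounded as the system grows.

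### 1.1 Results

Our main result is a cover of all good models, at any constant temperature.

**Theorem 1.1 (Learning at any fidelity).** There is an algorithm that, given $\eta\in(0,1/2]$, uses $n^{\mathrm{poly}(1/\eta)}$ time and copies of $\rho$, and outputs at most $32/\eta$ vectors in $\Theta$. With probability at least $0.99$, every $\theta\in\Theta$ with $F(\rho,\rho_\theta)\ge\eta$ is within Euclidean distance $\mathrm{poly}(1/\eta)$ of one of them.

The theorem holds at critical points and where phases coexist. The algorithm never prepares a Gibbs state or evaluates a partition function. The list size is optimal up to a constant, since $\rho$ could be a uniform mixture of $\lfloor1/\eta\rfloor$ Gibbs states with distant coefficient vectors.

**High fidelity.** When the fit is good, one answer suffices and the running time is fully polynomial.

**Theorem 1.2 (High-fidelity learning).** There are constants $C,e_0>0$ and an algorithm that, given $\varepsilon\in(0,1)$, uses $\mathrm{poly}(n/\varepsilon)$ time and copies, and outputs $\hat\theta\in\Theta$ with the following property. For each $\theta\in\Theta$ with $e:=1-F(\rho,\rho_\theta)\le e_0$, with probability at least $0.99$,
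$$\|\hat\theta-\theta\|_2\le C\sqrt{e+\varepsilon}.$$

The algorithm does not need to know $e$. The rate $\sqrt e$ cannot be improved, because moving one coefficient by $\delta$ lowers the fidelity with the original Gibbs state by only $O(\delta^2)$.

**Finding a close Gibbs state.** Away from phase transitions, close coefficients give close states. For $\chi\ge1$, call $\theta$ *$\chi$-stable* if
$$\operatorname{Var}_{\rho_\lambda}(H_v)\le\chi\|v\|_2^2\quad\text{for all }v,\lambda\in\mathbb R^m\text{ with }\|\lambda-\theta\|_\infty\le1/\chi .$$
This holds with constant $\chi$ whenever correlations are uniformly summable near $\theta$. In particular, it holds on all of $\Theta$ at high temperature [KGK+14, FU15], and on all of $\Theta$ for every $\beta$ when $d=1$ [KK25].

**Theorem 1.3 (Agnostic tomography of stable Gibbs states).** Let $\theta\in\Theta$ be $\chi$-stable. Each of the following holds with probability at least $0.99$.

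1. The output of Theorem 1.2 satisfies $1-F(\rho,\rho_{\hat\theta})\le C\chi\,\big(1-F(\rho,\rho_\theta)+\varepsilon\big)$.
2. If $F(\rho,\rho_\theta)\ge\eta$, then some $\lambda$ in the list of Theorem 1.1 has $F(\rho,\rho_\lambda)\ge\exp(-\chi\,\mathrm{poly}(1/\eta))$.

Only Theorem 1.3 uses stability, and its proof does need some such hypothesis. In the two-dimensional Ising model at low temperature, the uniform fields $\pm n^{-3/4}$ are $o(1)$ apart in Euclidean norm but give almost orthogonal states. We leave open whether a different algorithm can find a close *state* under phase coexistence.

### 1.2 Related work

**Agnostic tomography.** Efficient algorithms are known for several classes of pure states. These include stabilizer states [GIKL24, CGYZ25], product states [BBK+25, BHN26], and matrix product states [CC26]. For mixed product states, [ADKL25] achieves trace distance $O(\mathrm{opt}\log(1/\mathrm{opt}))+\varepsilon$ by a reduction to classical robust statistics. We follow their idea of using such a reduction. Their result allows arbitrarily pure qubits and uses a different metric, so ours does not subsume it. Hypothesis selection [BO21] handles Gibbs states with few copies but exponential time. To our knowledge, no efficient algorithm with error independent of $n$ was known for interacting quantum Gibbs states.

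**Hamiltonian learning.** With exact Gibbs states as input, polynomial copy complexity was proved in [AAKS21]. Polynomial time was achieved at high temperature in [HKT22] and at every constant temperature in [BLMT24]. Chen, Anshu and Nguyen [CAN25] gave a local algorithm.

Our estimator starts from the idea in [CAN25] of an observable indexed by two guessed Hamiltonians and analyzed in the frequencies of both. The min-max rule in Section 4.3 is also modeled on theirs. We add three things: a twirl that extracts one coefficient as a scalar, a bias that is a product of two errors, and a covariance bound for the whole family.

**Robust statistics.** We use robust and list-decodable mean estimation as black boxes [DKK+17, SCV18, CSV17, DKK20]. Calling them inside an iteration resembles robust gradient descent [PSBR20]. Robust learning of Ising models in total variation is known under Dobrushin's condition [DKSS21]. Our covariance bound is in the spirit of Stein's method [Cha07]. Statisticians call estimators with a product-form bias *doubly robust* [RRZ94].

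## 2 Technical overview

**Why local expectations are not enough.** A natural plan is to measure all the $P_a$, estimate their mean robustly, and solve for $\theta$. Robust mean estimation needs bounded covariance. In an ordered phase, however, the normalized magnetization $n^{-1/2}\sum_iZ_i$ has variance of order $n$. A small change in the weights of the phases then moves the mean by order $\sqrt n$.

**An estimator with local noise.** For guesses $\lambda,\mu\in\Theta$ we construct quasi-local observables $O_a(\lambda,\mu)$. Whatever the true $\theta$ is, they decompose as
$$O_a(\lambda,\mu)=\theta_aI+N_a+R_a .$$
The noise $N_a$ is built from expressions whose mean vanishes by the Kubo–Martin–Schwinger (KMS) identity. The same identity turns their covariances into commutators, and commutators are local at every temperature. The bias $R_a$ is roughly $(\gamma+M|\lambda-\theta|)\,|\mu-\theta|$, with both errors measured near $a$. Here $\gamma$ is ours to choose and $M=\mathrm{poly}(1/\gamma)$.

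**Contracting the error.** Suppose $\mu$ is close to $\theta$ in every coordinate. Then the bias of $O(\mu,\mu)$ is a small fraction of $\|\mu-\theta\|_2$. We measure all these observables jointly on each copy and pass the outcomes to a robust estimator. Each round halves the Euclidean error until it reaches a level independent of $n$.

**Finding a starting point.** Because the bias is a product, $O_a(\lambda,\mu)$ reads $\theta_a$ as soon as *either* guess is locally correct. A local search therefore finds each coefficient, provided the input has the right local expectations. At low fidelity it need not. We show that a short sequence of postselections repairs all but $\mathrm{poly}(1/\eta)$ of them, and we try every sequence.

**Shortening the list.** The observables also distinguish any two distant candidates. Distant candidates then correspond to almost orthogonal subspaces, and $\rho$ can have substantial weight in only $O(1/\eta)$ of these.

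### 2.1 Notation

The letters $C,c$ denote positive constants depending only on $d,\ell,\beta$. An unmarked norm is the operator norm. For each term $a$, fix a site $x_a$ in the support of $P_a$. Put $\operatorname{dist}(a,b)=\|x_a-x_b\|_\infty$, and let $B_a(r)$ be the set of sites within distance $r$ of $x_a$. At most $C(1+r)^d$ terms lie within distance $r$ of a given term.

Write $\langle X\rangle_\theta=\operatorname{tr}\rho_\theta X$ and $\|X\|_\theta=\langle X^\dagger X\rangle_\theta^{1/2}$. Let $L_\theta X=[H_\theta,X]$. Cyclicity of the trace gives the KMS identity
$$\langle X\,e^{-L_\theta}(U)\rangle_\theta=\langle UX\rangle_\theta. \tag{1}$$

We use standard properties of fidelity [Wat18]. If $\omega\succeq0$ has trace at most $1$ and $\Pi$ is a projector, the triangle and Hölder inequalities give
$$\sqrt{F(\omega,\rho_\theta)}\le\sqrt{F(\Pi\omega\Pi,\rho_\theta)}+\|I-\Pi\|_\theta,\qquad F(\omega,\rho_\theta)\le\operatorname{tr}\omega. \tag{2}$$
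If a measurement has outcome distributions $p$ on $\rho$ and $q$ on $\rho_\theta$, then monotonicity and Cauchy–Schwarz give
$$F(\rho,\rho_\theta)\le\Big(\sum\sqrt{pq}\Big)^2\le2\sum\min(p,q). \tag{3}$$

The classical results we need are the following.

**Fact 2.1.** Let $S\subseteq T$ be finite multisets in $\mathbb R^m$, where $|S|\ge\alpha|T|$ and $S$ has covariance at most $s^2I$. Given $T,\alpha,s$, the following can be computed in polynomial time with high probability.

1. If $1-\alpha$ is below an absolute constant, a vector within $O(s\sqrt{1-\alpha})$ of the mean of $S$ [DKK+17, SCV18].
2. If $\alpha\le1/4$, a list of $\mathrm{poly}(1/\alpha)$ vectors, one of which is within $O(s/\alpha)$ of the mean of $S$ [CSV17, DKK20].

## 3 Quasi-local operators

### 3.1 Locality estimates

**Definition 3.1.** For a term $a$ and $p\ge0$, let
$$\|X\|_{a,p}=\inf\Big\{\sum_{r\ge0}(1+r)^p\|X_r\|\ :\ X=\sum_rX_r,\ X_r\text{ supported in }B_a(r)\Big\}.$$
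Abbreviate $\|X\|_a=\|X\|_{a,10d}$. Put $w_{ab}=(1+\operatorname{dist}(a,b))^{-10d}$, and for $v\in\mathbb R^m$ put $[v]_a=\sum_bw_{ab}|v_b|$.

The symmetric matrix $w$ has bounded row sums. Hence $\|[v]\|_2\le C\|v\|_2$ and $\|[v]\|_\infty\le C\|v\|_\infty$. The norms $\|\cdot\|_{a,p}$ dominate the operator norm, are submultiplicative, and are invariant under adjoints.

For $f(\nu)=\int\hat f(t)e^{it\nu}dt$, let $|f|_p=\int|\hat f(t)|(1+|t|)^{p+1}dt$. Up to a constant, this is at most the sum of the $L^1$ norms of $f$ and its first $p+3$ derivatives.

**Lemma 3.2.** Let $\theta,\lambda\in\Theta$ and let $p\in[10d,12d]$ be an integer.

1. $\|[X,Y]\|\le2w_{ab}\|X\|_a\|Y\|_b$. In particular, $\|[H_v,X]\|\le C[v]_a\|X\|_a$.
2. $\|L_\theta X\|_{a,p}\le C\|X\|_{a,p+d}$.
3. $\|f(L_\theta)X\|_{a,p}\le C|f|_p\|X\|_{a,p}$.
4. $\|f(L_\theta)X-f(L_\lambda)X\|\le C|f|_p\,[\theta-\lambda]_a\|X\|_a$.

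*Proof.* If $B_a(r)$ meets $B_b(s)$, then $(1+r)(1+s)\ge1+\operatorname{dist}(a,b)$. This proves (1).

For (2) and (3) it suffices to treat $X$ supported in $B_a(r)$. At most $C(1+r)^d$ terms fail to commute with $X$, and $L_\theta X$ is supported in $B_a(r+\ell)$. This proves (2).

The Lieb–Robinson bound [LR72, NSY19] gives operators $X^{(u)}$, supported in $B_a(r+u)$ and of norm at most $\|X\|$, such that
$$\|e^{itL_\theta}X-X^{(u)}\|\le C(1+r)^de^{C|t|-u}\|X\|.$$
Telescoping from $u=\lceil C|t|+dr\rceil$ gives $\|e^{itL_\theta}X\|_{a,p}\le C(1+|t|)^p(1+r)^p\|X\|$. Integrating against $\hat f$ proves (3).

Finally, Duhamel's formula and (1) give
$$\|e^{itL_\theta}X-e^{itL_\lambda}X\|\le|t|\max_{|s|\le|t|}\|[H_{\theta-\lambda},e^{isL_\lambda}X]\|\le C(1+|t|)^{10d+1}[\theta-\lambda]_a\|X\|_a .$$
Integrating again proves (4). ∎

At low temperature, $e^{L_\theta}$ can enlarge a local operator enormously, so we will cut off high frequencies. For $\Omega\ge1$, fix a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $[-\Omega,\Omega]$ and vanishes outside $[-\Omega-1,\Omega+1]$. Choose it so that each derivative is bounded independently of $\Omega$.

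**Lemma 3.3.** If $Q$ is supported in $B_a(\ell)$ and $\|Q\|\le1$, then $\|h(L_\theta)Q-Q\|_a\le Ce^{-c\Omega}$ for all $\theta\in\Theta$.

*Proof.* Expand $L_\theta^kQ$ into nested commutators. The $j$th term must meet $Q$ or an earlier term, which leaves at most $Cj$ choices. So $\|L_\theta^kQ\|\le C^kk!$, and $L_\theta^kQ$ is supported in $B_a((k+1)\ell)$. For small $c$, the power series gives $\|\cosh(cL_\theta)Q\|_a\le C$.

The function $f(\nu)=(1-h(\nu))/\cosh(c\nu)$ has $|f|_{10d}\le Ce^{-c\Omega}$. Apply Lemma 3.2(3) to $Q-h(L_\theta)Q=f(L_\theta)\cosh(cL_\theta)Q$. ∎

### 3.2 Bounded covariance without decay of correlations

**Lemma 3.4.** Let $\theta\in\Theta$ and $K\ge1$. Suppose the family $(N_a)$ has one of the following two forms.

1. $N_a=X_a\,e^{-L_\theta}(U_a)-U_aX_a$, where $X_a$, $U_a$ and $e^{-L_\theta}U_a$ have $\|\cdot\|_a$ at most $K$.
2. $N_a=L_\theta V_a$, where $\|L_\theta^jV_a\|_a\le K$ for $j=0,1,2$.

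Then $\langle N_a\rangle_\theta=0$ and $\|N_a\|_a\le2K^2$. Moreover, for every $v\in\mathbb R^m$, the sum $S=\sum_av_aN_a$ satisfies $\|S\|_\theta,\|S^\dagger\|_\theta\le CK^2\|v\|_2$.

*Proof.* The bound on $\|N_a\|_a$ is immediate.

In the first case, (1) gives $\langle BN_a\rangle_\theta=\langle[U_a,B]X_a\rangle_\theta$ for every operator $B$. Taking $B=I$ shows that the mean vanishes. Taking $B=S^\dagger$ and using Lemma 3.2(1),
$$\|S\|_\theta^2\le\sum_{a,b}|v_av_b|\,\|[U_a,N_b^\dagger]\|\,\|X_a\|\le4K^4\sum_{a,b}w_{ab}|v_av_b|\le CK^4\|v\|_2^2 .$$

In the second case, the mean vanishes because $\rho_\theta$ commutes with $H_\theta$. Decompose $V=\sum_av_aV_a$ as $\sum_\nu V^{(\nu)}$ with $L_\theta V^{(\nu)}=\nu V^{(\nu)}$, and let $u_\nu=\|V^{(\nu)}\|_\theta^2$. Then $\|S\|_\theta^2=\sum_\nu\nu^2u_\nu$. By (1), $\langle V^{(\nu)}V^{(\nu)\dagger}\rangle_\theta=e^{-\nu}u_\nu$. Therefore
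$$\langle[V^\dagger,L_\theta V]\rangle_\theta+\langle[(L_\theta V)^\dagger,L_\theta^2V]\rangle_\theta=\sum_\nu(\nu+\nu^3)(1-e^{-\nu})u_\nu\ge\frac12\sum_\nu\nu^2u_\nu .$$
The left side is at most $CK^2\|v\|_2^2$ by Lemma 3.2(1).

In both cases, $\|S^\dagger\|_\theta^2\le\|S\|_\theta^2+\|[S,S^\dagger]\|$, and Lemma 3.2(1) bounds the commutator by $CK^4\|v\|_2^2$. ∎

## 4 A doubly robust estimator

### 4.1 Construction

**Theorem 4.1.** For each $\gamma\in(0,1/2]$ there is an $M$ with $\max(1,\beta)\le M\le\gamma^{-C}$, and there are explicit Hermitian operators $O_a(\lambda,\mu)$, indexed by $\lambda,\mu\in\Theta$, with $\|O_a(\lambda,\mu)\|_a\le M$ and the following property.

Let $\theta\in\Theta$, and choose any pair $(\lambda^a,\mu^a)\in\Theta^2$ for each term $a$. Then
$$O_a(\lambda^a,\mu^a)=\theta_aI+N_a+R_a,$$
where $N_a$ and $R_a$ are Hermitian and satisfy:

1. $\langle N_a\rangle_\theta=0$, $\|N_a\|_a\le M$, and $\|\sum_av_aN_a\|_\theta\le M\|v\|_2$ for all $v\in\mathbb R^m$;
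2. $\|R_a\|\le\big(\gamma+M[\lambda^a-\theta]_a\big)\,[\mu^a-\theta]_a$.

*Proof.* Take $\Omega=C\log(1/\gamma)$ with $C$ large, and let $h$ be the cutoff above. Define $g$ by
$$\int g(t)e^{it\omega}dt=\frac{\omega}{1-e^\omega}\,h(\omega/4).$$
The right side is smooth and compactly supported, and each fixed moment of $|g|$ is $O(\Omega^2)$.

Let $A$ be a uniformly random Pauli operator on $B_a(\ell)$. Put
$$X_t^\lambda=e^{itL_\lambda}h(L_\lambda)(AP_a),\qquad Y_t^\mu=e^{itL_\mu}h(L_\mu)A,\qquad Z_t^\mu=e^{L_\mu}Y_t^\mu,$$
and define
$$E_a(\lambda,\mu)=\mathbb E_A\int g(t)\big(X_t^\lambda Y_t^\mu-Z_t^\mu X_t^\lambda\big)\,dt,\qquad O_a(\lambda,\mu)=\mu_aI-\frac{E_a+E_a^\dagger}{2}.$$
We also use $U_t=e^{L_\theta}X_t^\theta$.

By Lemma 3.2(3), each of $X_t,Y_t,Z_t,U_t$ has $\|\cdot\|_{a,12d}$ at most $K_t:=Ce^\Omega(1+|t|)^{12d+1}$. All bounds below are integrals of $|g(t)|$ against fixed powers of $K_t$. They are therefore $e^{O(\Omega)}=\gamma^{-O(1)}$, and we choose $M$ to exceed them all.

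Call a family *noise* if it is a sum, average or integral against $g$ of families as in Lemma 3.4. By the triangle inequality, the Hermitian part of such a family satisfies (1). Lemma 3.4 does not relate different indices $a$, so the guesses may depend on $a$. We drop their superscripts. It remains to show that $E_a$ equals $(\mu_a-\theta_a)I$, plus noise, plus an error obeying (2).

*Step 1: replace $\lambda$ by $\theta$.* Let $D_t=X_t^\lambda-X_t^\theta$. The integrand of $E_a(\lambda,\mu)-E_a(\theta,\mu)$ is
$$\big(D_tY_t^\theta-Z_t^\theta D_t\big)+D_t(Y_t^\mu-Y_t^\theta)-(Z_t^\mu-Z_t^\theta)D_t .$$
The first bracket is noise, since $Y_t^\theta=e^{-L_\theta}Z_t^\theta$. By Lemma 3.2(4), the rest has norm at most $CK_t^2[\lambda-\theta]_a[\mu-\theta]_a$.

*Step 2: evaluate the integral at $\lambda=\theta$.* Write $X_t=X_t^\theta$, $Y_t=Y_t^\mu$ and $Z_t=Z_t^\mu$. Then
$$X_tY_t-Z_tX_t=(X_tY_t-U_tZ_t)-\big(Z_t\,e^{-L_\theta}(U_t)-U_tZ_t\big).$$
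The last bracket is noise. Decompose $X_0=\sum_\nu X^{(\nu)}$ into eigenvectors of $L_\theta$, and $Y_0=\sum_{\nu'}Y^{(\nu')}$ into eigenvectors of $L_\mu$. This gives
$$X_tY_t-U_tZ_t=\sum_{\nu,\nu'}e^{it(\nu+\nu')}\big(1-e^{\nu+\nu'}\big)X^{(\nu)}Y^{(\nu')} .$$
Only frequencies with $|\nu+\nu'|\le2\Omega+2\le4\Omega$ occur. So integration against $g$ yields
$$\sum_{\nu,\nu'}(\nu+\nu')X^{(\nu)}Y^{(\nu')}=(L_\theta X_0)Y_0+X_0(L_\mu Y_0)=L_\theta(X_0Y_0)+X_0[H_{\mu-\theta},Y_0].$$
By Lemma 3.2(2), the term $L_\theta(X_0Y_0)$ is noise of the second form in Lemma 3.4.

*Step 3: remove the cutoff and average.* Lemmas 3.2(1) and 3.3 give
$$\big\|X_0[H_{\mu-\theta},Y_0]-AP_a[H_{\mu-\theta},A]\big\|\le Ce^{-c\Omega}[\mu-\theta]_a\le\gamma[\mu-\theta]_a .$$
For each term $b$,
$$\mathbb E_A\,AP_a[P_b,A]=\mathbb E_A\,A(P_aP_b)A-(\mathbb E_A\,AP_aA)P_b .$$
The second average is zero. The first is zero unless $P_b$ agrees with $P_a$ on $B_a(\ell)$. In that case $P_b$ acts on $x_a$, so it is supported in $B_a(\ell)$, and hence $b=a$. Thus
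$$\mathbb E_A\,AP_a[H_{\mu-\theta},A]=(\mu_a-\theta_a)I .$$
The three steps together prove the theorem. ∎

**Remark 4.2 (Implementation).** Expand each function of $L$ by its Fourier transform. This writes $O_a$ as a linear combination of products of Pauli operators and evolutions under the known Hamiltonians $H_\lambda$ and $H_\mu$. The weights have total mass and first moment $\mathrm{poly}(M)$.

Truncating and discretizing the times gives a block encoding with error $\delta$ and size $\mathrm{poly}(n,M,1/\delta)$ [GSLW19]. The same holds for the sums, squares and Pauli twirls used below. Hamiltonian simulation and phase estimation then measure these observables to any inverse-polynomial accuracy in polynomial time. Our arguments have slack for such errors, so we describe the measurements as exact.

### 4.2 Measuring all coefficients on one copy

The $O_a$ do not commute, and they are not strictly local. We split them by length scale and measure a random disjoint collection of pieces.

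**Lemma 4.3.** Let $O_1,\dots,O_m$ be Hermitian with $\|O_a\|_a\le M$. There is a single-copy measurement with outcome $Y\in[-CM,CM]^m$ such that, on every state $\sigma$ and for all $v\in\mathbb R^m$,
$$\mathbb E\,Y_a=\operatorname{tr}\sigma O_a,\qquad \mathbb E\,(v\cdot Y)^2\le\operatorname{tr}\sigma\Big(\sum_av_aO_a\Big)^2+CM^2\|v\|_2^2 .$$
For the operators of Theorem 4.1, it runs in polynomial time.

*Proof.* Let $\mathcal T_r$ be the Pauli twirl outside $B_a(r)$, with $\mathcal T_{-1}=0$. For a label $x=(a,r)$ with $0\le r\le n$, put $O_x=(\mathcal T_r-\mathcal T_{r-1})O_a$. These pieces are Hermitian and sum to $O_a$. Each is supported in $B_a(r)$ and has norm at most $2M(1+r)^{-10d}$.

Call two distinct labels $(a,r)$ and $(b,s)$ *adjacent* if $\operatorname{dist}(a,b)\le r+s$. Let $\mathcal K(x)$ be the set of labels adjacent to $x$ whose radius is at least that of $x$. Mark the labels independently with probabilities $p_x=c(1+r)^{-2d-2}$. For small $c$, we have $\sum_{y\in\mathcal K(x)}p_y\le1/2$.

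*Select* $x$ if it is marked and no label in $\mathcal K(x)$ is marked. This happens with probability
$$\pi_x=p_x\prod_{y\in\mathcal K(x)}(1-p_y)\ge p_x/2 .$$
No two selected labels are adjacent. Their balls are therefore disjoint, and each $a$ has at most one selected label. Measure $O_x$ for every selected $x=(a,r)$, and let $Y_a$ be the outcome divided by $\pi_x$. Set the other coordinates to zero. The claims about the range and the mean follow.

For distinct nonadjacent $x,y$, the probability of selecting both, divided by $\pi_x\pi_y$, equals
$$\prod_{z\in\mathcal K(x)\cap\mathcal K(y)}(1-p_z)^{-1}\ \in\ \Big[1,\ 1+2\sum_{z\in\mathcal K(x)\cap\mathcal K(y)}p_z\Big].$$
Put $o_x=|v_a|\,\|O_x\|$. Compare the two second moments over equal, adjacent and nonadjacent pairs. Their difference is at most
$$\sum_x\frac{2o_x^2}{p_x}+\sum_{x,y\text{ adjacent}}o_xo_y+2\sum_zp_z\Big(\sum_{x:\,z\in\mathcal K(x)}o_x\Big)^2 .$$

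The first sum is at most $CM^2\|v\|_2^2$. The second is at most $CM^2\sum_{a,b}|v_av_b|(1+\operatorname{dist}(a,b))^{2-10d}$, which obeys the same bound. In the third, fix $z=(b,s)$. By Cauchy–Schwarz, the square is at most $CM^2(1+s)^d\sum_{a:\operatorname{dist}(a,b)\le2s}v_a^2$. Summing over $b$ gives $CM^2(1+s)^{2d}\|v\|_2^2$, and this is summable against $p_z$. ∎

**Corollary 4.4.** Fix $\gamma$, let $M$ be as in Theorem 4.1, and put $\kappa=\gamma/M$. Suppose $\mu,\theta\in\Theta$ satisfy $\|\mu-\theta\|_\infty\le2\kappa$ and $\|\mu-\theta\|_2\le D$. Apply Lemma 4.3 to the operators $O_a(\mu,\mu)$, and let $q$ be the law of $Y$ on $\rho_\theta$. Then, for every unit vector $v$,
$$\|\mathbb E_qY-\theta\|_2\le C\gamma D,\qquad \mathbb E_q\big(v\cdot(Y-\theta)\big)^2\le s^2,\qquad\text{where } s=C(M+\gamma D).$$

*Proof.* Here $\|R_a\|\le C\gamma[\mu-\theta]_a$, so $\sum_a\|R_a\|^2\le(C\gamma D)^2$. Combine this with Theorem 4.1(1) and Lemma 4.3. Since the means agree, centering at $\theta$ does not change the difference of second moments in that lemma. ∎

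### 4.3 A local rule for coarse estimates

Fix a target accuracy $\kappa\in(0,1/2]$. In this subsection and in Section 6.1, we apply Theorem 4.1 with $\gamma=c\kappa$, and $M$ denotes the resulting bound. Put $\zeta=c\kappa/M\le\kappa/100$.

Let $\mathcal N_a$ be the set of vectors in $\Theta$ that have entries in $\zeta\mathbb Z$ and vanish on terms farther than $1/\zeta$ from $a$. A *probe* at $a$ is an operator $O_a(\lambda,\mu)$ with $\lambda,\mu\in\mathcal N_a$. There are $\exp(\mathrm{poly}(1/\kappa))$ probes at $a$, and each acts on $\mathrm{poly}(1/\kappa)$ qubits.

For $\theta\in\Theta$, obtain $\theta^{(a)}\in\mathcal N_a$ by truncating $\theta$ and rounding toward zero. Then $[\theta^{(a)}-\theta]_a\le C\zeta$. A probe is *valid* for $\theta$ if $\lambda=\theta^{(a)}$ or $\mu=\theta^{(a)}$. For small $c$, Theorem 4.1(2) gives
$$\|R_a\|\le\kappa/50\quad\text{for every valid probe.} \tag{4}$$
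Call a state $\sigma$ *accurate at $a$* if $|\operatorname{tr}\sigma O-\theta_a|\le\kappa/4$ for every valid probe $O$ at $a$.

**Lemma 4.5.** From copies of $\sigma$, in time $\exp(\mathrm{poly}(1/\kappa))\,\mathrm{poly}(n)$, we can compute a vector in $\Theta$ that, with high probability, is within $\kappa$ of $\theta$ in every coordinate where $\sigma$ is accurate.

*Proof.* For each probe at $a$, obtain an estimate $o(\lambda,\mu)$ of its expectation with error at most $\kappa/10$. Choose $\mu\in\mathcal N_a$ minimizing $\max_{\lambda\in\mathcal N_a}|o(\lambda,\mu)-\mu_a|$, and output $\mu_a$.

Suppose $\sigma$ is accurate at $a$. The choice $\mu=\theta^{(a)}$ shows that the minimum is at most $\kappa/4+\kappa/10+\zeta\le0.36\kappa$. For the minimizer $\mu$, the probe $O_a(\theta^{(a)},\mu)$ is valid. Hence $|\mu_a-\theta_a|\le0.36\kappa+\kappa/10+\kappa/4<\kappa$. ∎

## 5 High-fidelity learning

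To get the optimal rate, we show that infidelity $\varepsilon$ acts like an $O(\varepsilon)$ fraction of outliers. Passing through trace distance would only give $O(\sqrt\varepsilon)$.

**Lemma 5.1.** Let $p,q$ be finitely supported distributions on $\mathbb R^m$ with $\sum\sqrt{pq}\ge1-\varepsilon$, where $\varepsilon\le1/40$. Suppose $q$ has covariance at most $s^2I$. Then there is an event $G$ with $p(G)\ge1-8\varepsilon$ such that $p(\cdot\mid G)$ has covariance at most $5s^2I$ and mean within $6s\sqrt\varepsilon$ of the mean of $q$.

*Proof.* We have $\sum(\sqrt p-\sqrt q)^2\le2\varepsilon$. Let $G=\{p\le4q\}$. Outside $G$, we have $p\le4(\sqrt p-\sqrt q)^2$, so $p(G)\ge1-8\varepsilon$. Hence $p(\cdot\mid G)\le5q$, which bounds the covariance.

Both on and off $G$, we have $|p1_G-q|\le3\sqrt q\,|\sqrt p-\sqrt q|$. For a unit vector $v$, let $y=v\cdot(Y-\mathbb E_qY)$. Cauchy–Schwarz gives
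$$\Big|\sum_Gp\,y\Big|=\Big|\sum(p1_G-q)\,y\Big|\le3s\sqrt{2\varepsilon}.$$
Divide by $p(G)\ge4/5$. ∎

> **Algorithm 1 (High-fidelity learning with a known error bound).**
>
> **Input:** Copies of $\rho$ and a number $\varepsilon$. **Promise:** $F(\rho,\rho_\theta)\ge1-\varepsilon$.
>
> 1. Take a small constant $\gamma$, and let $\kappa$ be as in Corollary 4.4.
> 2. Run Lemma 4.5 on $\rho$ to get $\mu$. Fix the box $\mathcal B=\{\lambda\in\Theta:\|\lambda-\mu\|_\infty\le\kappa\}$.
> 3. Repeat $O(\log(n/\varepsilon))$ times. Measure the operators $O_a(\mu,\mu)$ by Lemma 4.3 on $\mathrm{poly}(n/\varepsilon)$ fresh copies. Apply Fact 2.1(1) to the outcomes. Replace $\mu$ by the projection of the result onto $\mathcal B$.
>
> **Output:** $\mu$.

*Proof of Theorem 1.2.* First suppose that the promise holds, with $\varepsilon$ at most a small constant $\varepsilon_0$. Then $\|\rho-\rho_\theta\|_1\le2\sqrt\varepsilon$. Probes have constant norm and their noise has mean zero. So by (4), $\rho$ is accurate at every term if $\varepsilon_0$ is small enough. Thus $\theta\in\mathcal B$, and $\|\mu-\theta\|_\infty\le2\kappa$ throughout.

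Suppose $\|\mu-\theta\|_2\le D$ at the start of a round, and let $s$ be as in Corollary 4.4. Apply Lemma 5.1 to the outcome laws, using (3). The outcomes are bounded, so empirical means and covariances converge with polynomially many samples. With high probability, a $1-10\varepsilon$ fraction of the samples has covariance $O(s^2)I$ and mean within $O(s\sqrt\varepsilon)$ of $\mathbb E_qY$.

Projection onto $\mathcal B$ cannot increase the distance to $\theta$. The new error is therefore at most
$$C\gamma D+Cs\sqrt\varepsilon\le C_1\gamma D+C_1M\sqrt\varepsilon,$$
where $C_1\ge1$ does not depend on $\gamma$. Take $\gamma=1/(2C_1)$. Starting from $D=\sqrt m$, this recurrence supplies the value of $s$ for each round and reaches $D=O(\sqrt\varepsilon)$.

To remove the promise, assume $\varepsilon\le\varepsilon_0$ and run the algorithm for every $\varepsilon_j=2^j\varepsilon\le\varepsilon_0$. Let $\mu^j$ be the outputs and $r_j=C\sqrt{\varepsilon_j}$ the error bounds. Return $\mu^j$ for the least $j$ such that $\|\mu^j-\mu^k\|_2\le2r_k$ for all $k\ge j$.

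If $e\le e_0:=\varepsilon_0/2$, there is a least index $j^*$ with $\varepsilon_{j^*}\ge e$. With high probability, all runs with index at least $j^*$ succeed. Then $j^*$ satisfies the selection condition, so the returned vector is within $3r_{j^*}=O(\sqrt{e+\varepsilon})$ of $\theta$. ∎

## 6 Learning at any fidelity

Call $\theta\in\Theta$ *good* if $F(\rho,\rho_\theta)\ge\eta$. In this section, "with high probability" means failure probability at most $\eta/10^4$. This can be arranged within the stated running times.

### 6.1 Finding a starting point

We use repeated postselection, as in the stabilizer bootstrapping of [CGYZ25].

**Lemma 6.1.** Given $\kappa\in(0,1/2]$, in time $n^{\mathrm{poly}(1/\eta,1/\kappa)}$ we can produce a list in $\Theta$ with the following property. For each good $\theta$, with high probability, some member $\mu$ has $\|\mu-\theta\|_\infty\le\kappa$.

*Proof.* Use the probes of Section 4.3, and let $J$ be an integer fixed below. A *filter* is a spectral projector $\Pi=1[W\le0.2\kappa]$, where
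$$W=\frac1J\sum_{a\in\mathcal J}\pm(O_a-c_aI).$$
Here $\mathcal J$ is a set of $J$ terms, $O_a$ is a probe at $a$, and $c_a\in\zeta\mathbb Z\cap[-\beta,\beta]$.

Fix a good $\theta$, and suppose a state $\sigma$ is inaccurate at $J$ or more terms. We claim that some filter satisfies
$$\operatorname{tr}\Pi\sigma\le1-b,\qquad\|I-\Pi\|_\theta\le\delta,\qquad\text{where } b=\frac{\kappa}{50M},\quad\delta=\frac{CM^2}{\kappa^2\sqrt J}. \tag{5}$$

Take $J$ inaccurate terms, each with a valid probe witnessing this, and put $c_a=\theta^{(a)}_a$. Choose the signs so that $\operatorname{tr}\sigma W\ge\kappa/4-\zeta\ge0.24\kappa$. Since $\|W\|\le2M$, the first bound in (5) follows.

For the second, Theorem 4.1 and (4) give $W=N+R$ with $\|N\|_\theta\le M/\sqrt J$ and $\|R\|\le0.03\kappa$. Lemma 3.2(1) gives $\|[N,W]\|\le CM^2/J$.

Let $f:\mathbb R\to[0,1]$ be a fixed smooth step, rescaled to be $0$ below $0.1\kappa$ and $1$ above $0.2\kappa$. Expanding $f'$ in its Fourier transform and using $\|[N,e^{itW}]\|\le|t|\,\|[N,W]\|$, we get $\|[N,f(W)]\|\le CM^2/(\kappa J)$. Therefore
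$$0.1\kappa\|f(W)\|_\theta\le\|Wf(W)\|_\theta\le0.03\kappa\|f(W)\|_\theta+\|N\|_\theta+\|[N,f(W)]\| .$$
Since $\|I-\Pi\|_\theta\le\|f(W)\|_\theta$, this proves (5).

Let $T=\lceil b^{-1}\log(5/\eta)\rceil$, and choose $J=\mathrm{poly}(1/\eta,1/\kappa)$ so that $\delta\le\sqrt\eta/(2T)$. Start with $\omega_0=\rho$. While the normalization of $\omega_i$ is inaccurate at $J$ or more terms, take a filter as in (5) and put $\omega_{i+1}=\Pi\omega_i\Pi$. By (2), for $i\le T$,
$$\eta/4\le(\sqrt\eta-i\delta)^2\le\operatorname{tr}\omega_i\le(1-b)^i .$$
This is impossible at $i=T$. So some sequence of fewer than $T$ filters is passed with probability at least $\eta/4$ and leaves a state that is inaccurate at fewer than $J$ terms.

The algorithm tries all $n^{\mathrm{poly}(1/\eta,1/\kappa)}$ sequences. A filter acts on $J\,\mathrm{poly}(1/\kappa)$ qubits, so it can be computed and implemented by brute force. For each sequence, run Lemma 4.5 on the postselected state. Abandon the sequence if a budget sufficient for success probability $\eta/4$ runs out.

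Finally, list every vector obtained from a result by replacing fewer than $J$ coordinates with values in $\zeta\mathbb Z\cap[-\beta,\beta]$. One of these vectors is within $\kappa$ of $\theta$ in every coordinate. ∎

### 6.2 Removing the dependence on $n$ from the error

**Lemma 6.2.** There is a number $\Delta_0$ with $1\le\Delta_0\le\mathrm{poly}(1/\eta)$ for which the following holds. In time $n^{\mathrm{poly}(1/\eta)}$ we can produce a list in $\Theta$ that, for each good $\theta$, with high probability contains a vector within Euclidean distance $\Delta_0$ of $\theta$.

*Proof.* Take $\gamma=c\eta^2$, and let $M,\kappa$ be as in Corollary 4.4. Run Lemma 6.1 with this $\kappa$. From each resulting vector, form the box $\mathcal B$ and run the iteration of Algorithm 1 with Fact 2.1(2) in place of Fact 2.1(1). Branch on every vector returned. Over $O(\log n)$ rounds, the list grows by a factor $n^{O(\log(1/\eta))}$.

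Consider a branch with $\theta\in\mathcal B$ and $\|\mu-\theta\|_2\le D$. Let $p$ and $q$ be the outcome laws on $\rho$ and $\rho_\theta$, and let $q'$ be the normalization of $\min(p,q)$. By (3),
$$p\ge(\eta/2)\,q'\qquad\text{and}\qquad q'\le(2/\eta)\,q .$$
Thus $q'$ is a mixture component of $p$. By Corollary 4.4, its second moment about $\theta$ is at most $(2s^2/\eta)I$.

Draw $\mathrm{poly}(n/\eta)$ samples. With high probability, at least an $\eta/4$ fraction of them come from $q'$, and these have second moment about $\theta$ at most $(4s^2/\eta)I$. This bounds both their covariance and the distance of their mean from $\theta$. By Fact 2.1(2), some child branch has error at most
$$Cs/\eta^2\le C'(M+\gamma D)/\eta^2\le D/2+C'M/\eta^2,$$
provided $c$ is small. Starting from $D=\sqrt m$, after $O(\log n)$ rounds some branch has error at most $\Delta_0=4C'M/\eta^2$. ∎

### 6.3 Shortening the list

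The next lemma adapts the Gram-matrix bound on cover size from [BBK+25], with subspaces in place of product vectors. Put $k=\lceil32/\eta\rceil$ and $t=1/(4k^2)$.

**Lemma 6.3.** There is a number $\Delta_1=\mathrm{poly}(1/\eta)$ for which the following holds. Given $\mu^1,\dots,\mu^k\in\Theta$ at pairwise Euclidean distance at least $\Delta_1$, we can construct efficiently measurable observables $T_1,\dots,T_k$ such that:

1. some $i$ has $\operatorname{tr}\rho\,1[T_i\le t]\le\eta/16$;
2. if $\mu^i$ is within $\Delta_0$ of a good vector, then $\operatorname{tr}\rho\,1[T_i\le t/2]\ge\eta/4$.

*Proof.* Define $\xi>0$ by $8k^3\xi^2=\eta/4$. Apply Theorem 4.1 with $\gamma=c\xi$, and put $\Delta_1=CM\Delta_0/\xi$. For $i<j$, let $D=\|\mu^i-\mu^j\|_2$ and $u=(\mu^i-\mu^j)/D$. Define
$$W=\sum_au_aO_a(\mu^i,\mu^j),\qquad V_{ij}=\frac{W-(u\cdot\mu^i)I}{D},\qquad V_{ji}=\frac{W-(u\cdot\mu^j)I}{D}.$$
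Then $V_{ji}-V_{ij}=I$. Let $T_i=\sum_{j\ne i}V_{ij}^2$ and $\Pi_i=1[T_i\le t]$.

If $x$ and $y$ are unit vectors in the ranges of $\Pi_i$ and $\Pi_j$, with $i\ne j$, then
$$|\langle x,y\rangle|\le\|V_{ij}x\|+\|V_{ji}y\|\le2\sqrt t=1/k .$$
The block Gram matrix $(\Pi_i\Pi_j)_{ij}$ therefore has norm at most $2$, and so does $\sum_i\Pi_i$. Averaging over $i$ proves (1).

Now let a good $\theta$ be within $\Delta_0$ of one member of a pair. In the product term of Theorem 4.1(2), one factor has Euclidean norm at most $C\Delta_0$ and the other has entries at most $C$. Hence
$$\|W-(u\cdot\theta)I\|_\theta\le M+C\gamma(D+\Delta_0)+CM\Delta_0 .$$
By our choices of $\gamma$ and $\Delta_1$, if $\theta$ is within $\Delta_0$ of $\mu^i$, then $\|V_{ij}\|_\theta\le\xi$ for all $j\ne i$. Markov's inequality gives $\langle1[T_i>t/2]\rangle_\theta\le2k\xi^2/t=\eta/4$. Part (2) now follows from the fidelity inequalities (2). ∎

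> **Algorithm 2 (Covering all good Hamiltonians).**
>
> **Input:** Copies of $\rho$ and a number $\eta$.
>
> 1. Compute the list of Lemma 6.2.
> 2. Greedily choose a maximal $\Delta_1$-separated subset of the list. If it has fewer than $k$ elements, **output** it.
> 3. Otherwise take $k$ of its elements and form the observables of Lemma 6.3. For each $i$, estimate within $\eta/16$ the probability that a measurement of $T_i$, with accuracy $t/5$, reads at most $3t/4$.
> 4. Delete from the list the element with the smallest estimate, and return to step 2.

*Proof of Theorem 1.1.* Each pass deletes one element, so the running time is $n^{\mathrm{poly}(1/\eta)}$. The output has at most $k-1\le32/\eta$ elements. Use enough copies that all estimates in step 3 are correct except with probability $0.001$.

By Lemma 6.3(1), the smallest estimate is at most $\eta/8$. By Lemma 6.3(2), an element within $\Delta_0$ of a good vector has estimate at least $3\eta/16$. Such an element is never deleted.

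Lemma 6.3 also shows that no $k$ good vectors are $\Delta_1$-separated. Fix a maximal $\Delta_1$-separated set $\mathcal G$ of good vectors, so that $|\mathcal G|\le32/\eta$. By a union bound, except with probability $0.004$, the initial list has an element within $\Delta_0$ of each member of $\mathcal G$.

Every good vector is within $\Delta_1$ of $\mathcal G$, and every surviving element is within $\Delta_1$ of the output. Hence every good vector is within $2\Delta_1+\Delta_0=\mathrm{poly}(1/\eta)$ of the output. ∎

## 7 From Hamiltonians to states

**Lemma 7.1.** If $\theta$ is $\chi$-stable, then for every $\lambda\in\mathbb R^m$ the relative entropy satisfies $S(\rho_\theta\|\rho_\lambda)\le3\chi\|\lambda-\theta\|_2^2$.

*Proof.* Let $\Phi(\theta)=\log\operatorname{tr}e^{-H_\theta}$ and $v=\lambda-\theta$. Then
$$S(\rho_\theta\|\rho_\lambda)=\Phi(\theta+v)-\Phi(\theta)-v\cdot\nabla\Phi(\theta).$$
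The partial derivatives of $\Phi$ lie in $[-1,1]$. Its second derivative in a direction $u$ is the Kubo–Mori variance of $H_u$. This is at most the ordinary variance, because the logarithmic mean is at most the arithmetic mean.

Write $v=v'+v''$, where $v''$ holds the entries of magnitude greater than $1/\chi$. Then $\|v''\|_1\le\chi\|v\|_2^2$. Replacing $v$ by $v'$ changes the displayed expression by at most $2\|v''\|_1$. By stability and Taylor's theorem, the expression for $v'$ is at most $\chi\|v\|_2^2/2$. ∎

*Proof of Theorem 1.3.* For (1), let $e=1-F(\rho,\rho_\theta)$. If $e>e_0$, the claim is trivial for $C\ge1/e_0$. Otherwise, Theorem 1.2, Lemma 7.1 and the inequality $F\ge\exp(-S)$ give $1-F(\rho_\theta,\rho_{\hat\theta})\le C\chi(e+\varepsilon)$. Conclude by the triangle inequality for the metric $\sqrt{1-F}$.

For (2), Theorem 1.1 and Lemma 7.1 give a listed $\lambda$ with $S(\rho_\theta\|\rho_\lambda)\le K:=\chi\,\mathrm{poly}(1/\eta)$. Choose a measurement attaining $F(\rho,\rho_\lambda)$. Let $p,q,\tilde q$ be its outcome laws on $\rho,\rho_\theta,\rho_\lambda$.

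By data processing, $\mathbb E_q\log(q/\tilde q)\le K$. The negative part of this logarithm has expectation at most $1$. By Markov's inequality, with $z=4(K+1)/\eta$, we have $\tilde q\ge\exp(-z)\,q$ outside a set of $q$-measure at most $\eta/4$. Using (3),
$$\sqrt{F(\rho,\rho_\lambda)}=\sum\sqrt{p\tilde q}\ge\exp(-z/2)\Big(\sum\min(p,q)-\frac\eta4\Big)\ge\frac\eta4\exp(-z/2).$$
This is the claimed bound. ∎

## References

- [AAKS21] A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 2021.
- [ADKL25] A. Arulandu, I. Diakonikolas, D. Kane, J. Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472.
- [BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC 2025.
- [BHN26] Z. Bao, J. Helsen, T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.
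- [BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. STOC 2024.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.
- [CAN25] C.-F. Chen, A. Anshu, Q. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706.
- [CC26] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.
- [CGYZ25] S. Chen, W. Gong, Q. Ye, Z. Zhang. Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. STOC 2025.
- [Cha07] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
- [DKK+17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML 2017.
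- [DKK20] I. Diakonikolas, D. Kane, D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS 2020.
- [DKSS21] I. Diakonikolas, D. Kane, A. Stewart, Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. COLT 2021.
- [FU15] J. Fröhlich, D. Ueltschi. Some properties of correlations of quantum lattice systems in thermal equilibrium. *J. Math. Phys.*, 2015.
- [GIKL24] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Agnostic tomography of stabilizer product states. arXiv:2404.03813.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- [HKT22] J. Haah, R. Kothari, E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. FOCS 2022.
- [KGK+14] M. Kliesch, C. Gogolin, M. Kastoryano, A. Riera, J. Eisert. Locality of temperature. *Phys. Rev. X*, 2014.
- [KK25] Y. Kimura, T. Kuwahara. Clustering theorem in 1D long-range interacting systems at arbitrary temperatures. *Commun. Math. Phys.*, 2025.
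- [LR72] E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. *Commun. Math. Phys.*, 1972.
- [NSY19] B. Nachtergaele, R. Sims, A. Young. Quasi-locality bounds for quantum lattice systems I. *J. Math. Phys.*, 2019.
- [PSBR20] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B*, 2020.
- [RRZ94] J. Robins, A. Rotnitzky, L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 1994.
- [SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.
- [Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
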